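\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{reg}{Assumption REG}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\se}{\widehat{\rm se}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sdr}{\sigma_{\rm DR}}
\newcommand{\seff}{\sigma_{\rm eff}}
\newcommand{\popt}{\psi_{\rm opt}}
\newcommand{\psimp}{\psi_{\rm simp}}
\newcommand{\tr}{^{\top}}

\title{Design-Free Doubly Robust Inference for the Logistic Partially Linear Model and Its Exact Variance Cost}
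\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct an asymptotically normal, root-$n$ estimator of the log odds ratio in a logistic partially linear model that needs only one of the two nuisance functions to be tractable. In the high dimensional (HD) setting it suffices that one nuisance model is correct with sparsity $o(\sqrt n/\log p)$. The other nuisance function is arbitrary, we need not know which is which, and no eigenvalue, exponential tail or uniform overlap condition is imposed. In the machine learning (ML) setting it suffices that one nuisance function lies in a class with entropy exponent below two. We also find the exact variance cost of this robustness. At fixed laws satisfying both nuisance models, no uniformly valid doubly robust Wald interval is asymptotically shorter than ours, although our variance generally exceeds the semiparametric bound. Even in a correctly specified sparse logistic regression there are three regimes: the semiparametric bound is attainable; root-$n$ inference is possible, but only with an explicit larger variance; or root-$n$ Wald inference is impossible.
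\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of $(Y,A,X)$, where $Y$ is binary, $A$ is a bounded scalar exposure, $X$ collects the covariates, and
\begin{equation}\label{model}
\P(Y=1\mid A,X)=\mu:=\expit\{\beta_0A+r_0(X)\}.
\end{equation}
The target is the conditional log odds ratio $\beta_0$. \citet{tan} found a score for $\beta_0$ that is unbiased if either $r_0$ or $m_0(X)=\E(A\mid X,Y=0)$ is correctly specified.

\citet{lzz}, hereafter LZZ, combined this score with flexible nuisance estimators. Their Theorem 1 uses the working models $x\tr\gamma$ for $r_0$ and $g(x\tr\alpha)$ for $m_0$, with $x\in\mathbb R^p$. It gives root-$n$ normality when one model is correct, provided that \emph{both} fits converge at Lasso rates to limits with $o(\sqrt n/\log p)$ nonzero coefficients. They leave open whether this sparsity requirement can be relaxed. Their Theorem 2 requires \emph{both} nuisance functions to be learned at rate $o(n^{-1/4})$. Neither theorem says whether the resulting variance is the best possible.

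We improve these results in three ways.
\begin{enumerate}
\item \emph{One nuisance function is enough, for any design.} Theorem~\ref{thm:main} bounds the bias of a single estimator by the smaller of two complexities, one for each nuisance function. In the HD setting the error is $O_\P(n^{-1/2}+s\log p/n)$ as soon as one model is correct and $s$-sparse. The covariates may be collinear or heavy tailed, and the outcome probabilities may approach $0$ and $1$.
\item \emph{The variance is optimal.} When both nuisance functions and an optimal weight can be learned at any rate, the estimator attains a variance $\sdr^2$ that is no larger than that of LZZ. Tan showed that $\sdr^2$ is optimal within his class of scores, and noted that it generally exceeds the semiparametric bound $\seff^2$. Theorem~\ref{thm:dr} shows that it is optimal among \emph{all} uniformly valid doubly robust Wald procedures.
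\item \emph{There are three regimes.} Let $r_0$ and $m_0$ have sparsities $s_r$ and $s_m$, and put $s^*=\sqrt n/\log p$. At a law with irrelevant covariates, Theorem~\ref{thm:phase} shows that the least variance compatible with uniform validity is
\[
\seff^2\ \text{ if } s_r\ll s^*,\qquad \sdr^2\ \text{ if } s_m\ll s^*\ll s_r,\qquad \infty\ \text{ if } \min(s_r,s_m)\gtrsim s^*.
\]
\end{enumerate}
The design-free estimator takes exponential time. A polynomial-time version needs Lasso rates, but only for the correct model. The paper is theoretical, and we make no claim about finite-sample performance.

For model (\ref{model}), \citet{ghosh} obtained a result parallel to that of LZZ, again with sparse limits for both fits. \citet{dukes} and \citet{bonvini} discuss inference with one inconsistent learner, under conditions on auxiliary regressions. Debiased logistic regression \citep[e.g.][]{guo} avoids sparsity of the inverse Hessian, but needs a correct, ultra-sparse outcome model and design conditions.

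In other problems it is known that one sparse nuisance function can suffice; see \citet{athey}, \citet{bradic}, \citet{shah} and \citet{wang}. The closest result is that of \citet{lww}. They treat average treatment effects and the partially linear model with identity link, without knowing which nuisance function is sparse, and they leave efficiency open. For general function classes and the identity link, \citet{gycf}, \citet{gu} and \citet{hu} obtained sharp rates, with upper bounds based on adversarial calibration. We use the same principle of calibrating one residual against the possible errors of the other nuisance function. In (\ref{model}), however, the residuals depend nonlinearly on the unknown $\beta_0$, and the doubly robust score differs from the efficient score. The latter fact produces the middle regime above.

Our calibration is an application of defensive forecasting \citep{vovk,chernov}. It uses the multiplicative update of \citet{cesa} and a mixture over learning rates as in \citet{koolen}. Sequentially fitted, variance-stabilized scores were used by \citet{luedtke}. Our lower bounds use sparse mixtures in the manner of \citet{cai}, and are in the spirit of \citet{robins}.

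Section~\ref{sec:score} introduces the score, and Section~\ref{sec:method} defines the estimator. Section~\ref{sec:asym} states the results. The proofs are in the Appendix.

\section{Neyman orthogonal score}\label{sec:score}

Rescale $A$ to lie in $[0,1]$, and let $B\ge1$ be a known bound on $|\beta_0|$. Write $\E_0=\E(\cdot\mid X,Y=0)$ and
\[
q=\P(Y=0\mid X),\qquad v=\E_0(A-m_0)^2,\qquad I(X)=q(1-q)v.
\]
We often omit the argument $X$. For $b\in\mathbb R$ and $\pi,m\in[0,1]$, put $w=e^{-bY(A-m)}$ and
\begin{gather*}
U=w(Y-\pi),\qquad V=w(A-m),\qquad S=w(Y-\pi)(A-m),\\
J=-\partial_bS=(1-\pi)Yw(A-m)^2.
\end{gather*}
The score $S$ is Tan's score with the exponential tilt centred at $m$. The centring makes $S$ monotone in $b$, even if $\pi$ and $m$ are wrong. The target of $\pi$ is now the risk at exposure level $m$,
\[
\pi_0=\pi_0(m)=\expit(r_0+\beta_0m).
\]

\begin{prop}\label{prop}
Let $\delta=\beta_0-b$ and $\omega=q(1+e^{r_0+\beta_0m})$. For every bounded $u$,
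\begin{equation}\label{tilt}
\begin{aligned}
\E[(1-Y)wu(A)\mid X]&=\omega(1-\pi_0)\E_0u(A),\\
\E[Ywu(A)\mid X]&=\omega\pi_0\E_0[e^{\delta(A-m)}u(A)].
\end{aligned}
\end{equation}
Moreover $\omega\in[e^{-B},e^B]$, and at $b=\beta_0$,
\begin{equation}\label{bias}
\E[U\mid X]=\omega(\pi_0-\pi),\quad \E[V\mid X]=\omega(m_0-m),\quad \E[S\mid X]=\omega(\pi_0-\pi)(m_0-m).
\end{equation}
\end{prop}
\begin{proof}
The identity $\mu=(1-\mu)e^{\beta_0A+r_0}$ gives (\ref{tilt}). At $b=\beta_0$, taking $u=1$ and $u=A-m$ gives $\omega=\E[w\mid X]$ and (\ref{bias}).
\end{proof}

A star denotes evaluation at $b=\beta_0$, $m=m_0$ and $\pi=\pi^*:=\pi_0(m_0)$. Then
\[
S^*=(A-m_0)\frac{\pi^*}{\mu}(Y-\mu),\qquad \frac{\pi^*}{\mu}=\pi^*+(1-\pi^*)e^{-\beta_0(A-m_0)},\qquad \E[J^*\mid X]=q\pi^*v .
\]
The oracle estimator based on $\psi(X)S^*$ has asymptotic variance $\sigma^2(\psi)=\E[\psi^2S^{*2}]/(\E[\psi J^*])^2$. In this normalization, the weight used by LZZ and Tan's optimal weight are
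\[
\psimp=\frac1{\pi^*+(1-\pi^*)e^{\beta_0m_0}},\qquad
\popt=\frac{\E[J^*\mid X]}{\E[S^{*2}\mid X]}=\frac{v}{\E_0[(A-m_0)^2\pi^*/\mu]},
\]
with $\popt=1$ where $v=0$. Both lie in $[e^{-B},e^B]$. Put $\kappa=\popt(A-m_0)\pi^*/\mu$ and $h=\E_0[\mu A]/\E_0\mu$. The variance $\sdr^2:=\sigma^2(\popt)$ and the semiparametric bound $\seff^2$ are given by
\[
\sdr^{-2}=\E[\mu(1-\mu)\kappa^2],\qquad \seff^{-2}=\E[\mu(1-\mu)(A-h)^2].
\]

\begin{remark}\label{rem:gap}
Given $X$, both $\mu(1-\mu)\kappa^2$ and $\mu(1-\mu)\kappa(A-h)$ have mean $\popt q\pi^*v$. Hence
\[
\seff^{-2}-\sdr^{-2}=\E[\mu(1-\mu)(A-h-\kappa)^2].
\]
If $\beta_0\ne0$, the second derivative of $A-h-\kappa$ in $A$ has only one zero, so this function has at most three zeros. Thus $\sdr>\seff$ whenever $\beta_0\neq0$ and, with positive probability, the law of $A$ given $X$ has at least four support points.
\end{remark}

\section{Method}\label{sec:method}

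We pass through the sample once and choose values $(\pi_i,m_i)$ after seeing $X_i$ but before seeing $(A_i,Y_i)$. The score is then a martingale plus the sum of the products in (\ref{bias}). We choose the values so that this sum is small if either nuisance function is simple. They need not converge.

\subsection{Libraries and calibration tests}

The input consists of four finite, nonempty libraries of functions of $x$:
\begin{itemize}
\item $\R$, real-valued candidates for $r_0$;
\item $\M$, candidates for $m_0$ with values in $[-1,2]$;
\item $\Phi$, correction directions with values in $[-1,1]$;
\item $\Psi$, candidate weights with values in $[e^{-B},e^B]$.
\end{itemize}
Each member $f$ has a code length $\ell(f)$, with $\sum e^{-\ell(f)}\le1$ in each library. The libraries are nonrandom, or are built from an independent sample on which we condition.

At step $i$ we will have a running estimate $\beta_i\in[-B,B]$, a weight function $\psi_i$ with values in $[e^{-3B},e^{3B}]$, and a scale $\hat\sigma_i>0$, all computed from earlier observations. Evaluate $U,V,S,J$ at observation $i$ and at $(\beta_i,\pi,m)$, and evaluate all functions of $x$ at $X_i$. For $b\in\{jB/n:j=-n,\dots,n\}$ and $N\in\{2,\dots,n\}$, put
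\begin{gather*}
d=b-\beta_i,\qquad t=\min\{1,(N\hat\sigma_i)^{-1}\},\qquad a=t\psi_i,\\
\chi=(\pi-1+1/N)_+,\qquad \pi_f=\expit(f+bm).
\end{gather*}
Let $\clip$ be the projection of $[-\infty,\infty]$ onto $[-4B,4B]$. A \emph{test} is one of the following expressions, for some choice of $b$, $N$, sign, $f$ and $\phi\in\Phi$:
\[
\begin{array}{lll}
\text{(R1)}&\{\clip(f+bm-\logit\pi)+d(A-m)\}U,& f\in\R;\\
\text{(R2)}&\pm a(\pi_f-\pi)V,& f\in\R;\\
\text{(R3)}&\pm a\pi_f(1-\pi_f)\phi V,& f\in\R;\\
\text{(M1)}&\{d(A-f)-d^2\chi\}U,& f\in\M;\\
\text{(M2)}&(f-m)V,& f\in\M;\\
\text{(M3)}&\pm a(f-m)U,& f\in\M;\\
\text{(M4)}&\pm a\phi U;&\\
\text{(J)}&-\chi U;&\\
\text{(P)}&t(e^{2b}f-\psi_i)(J-\psi_iS^2),& f\in\Psi.
\end{array}
\]
Tests (R1), (M1) and (M2) learn $\beta_0$ and whichever nuisance function is simple. The signed tests remove the bias. Test (J) keeps the slope of the estimating equation away from zero without an overlap condition, and (P) optimizes the variance.

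\subsection{Sequential calibration}

All tests are bounded by $\bar Z=2e^{8B}$. Make one copy of each test for each rate $\eta\in\{2^{-j}/\bar Z:1\le j\le\lceil\log_2n\rceil\}$. For a copy $e$, let $\ell_e$ be the total length of the library functions that occur in it. Start with weights $K_0(e)\propto e^{-\ell_e}$ summing to one, and with $\hat\sigma_1=1$. Put $\rho=n^{-1/2}$. For $i=1,\dots,n$, do the following.

\emph{Step 1.} Let $\beta_i$ be the average of $b$ over all copies of (R1) and (M1), with weights proportional to $\eta K_{i-1}$. Let $\psi_i$ be the average of $e^{2b}f$ over all copies of (P), with weights proportional to $\eta tK_{i-1}$.

\emph{Step 2.} Sum all copies with weights $\eta K_{i-1}$. Note that $d(A-m)U=dS$ and $d(A-f)U=dS+d(m-f)U$. By Step 1, the terms $dS$ cancel, as do the tests (P). The sum is therefore $G_1U+G_2V$, where $G_1,G_2$ are continuous functions of $(\pi,m)\in[0,1]^2$ that do not involve $(A_i,Y_i)$. Choose $(\pi_i,m_i)$ such that
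\begin{equation}\label{vi}
G_1(\pi_i,m_i)(y-\pi_i)+G_2(\pi_i,m_i)(y'-m_i)\le e^{-B}/n\quad\text{for all }y,y'\in[0,1].
\end{equation}
By Brouwer's theorem, the map $z\mapsto{\rm Proj}_{[0,1]^2}\{z+G(z)\}$ has a fixed point, and there the left side is at most zero. By continuity some rational point satisfies (\ref{vi}), so the choice can be made measurably.

\emph{Step 3.} Let $Z_i(e)$, $S_i$ and $J_i$ be the realized values at $(\beta_i,\pi_i,m_i)$, and put $\xi_i=\psi_i(X_i)S_i$. Update
\[
K_i(e)=K_{i-1}(e)\{1+\eta Z_i(e)\},\qquad \hat\sigma_{i+1}^2=(1-\rho)\hat\sigma_i^2+\rho\xi_i^2 .
\]

Finally, let $S_i(b)$ be the score of observation $i$ at $(b,\pi_i,m_i)$, and define
\[
F(b)=\sum_{i=1}^n\frac{\psi_i(X_i)}{\hat\sigma_i}S_i(b),\qquad
\hat\beta\in\operatorname*{argmin}_{|b|\le B+1}|F(b)|,\qquad \se=\frac{\sqrt n}{|F'(\hat\beta)|}.
\]

\section{Asymptotic analysis}\label{sec:asym}

The law and the libraries may change with $n$. The upper bounds hold along every sequence satisfying their assumptions, so they are uniform over the corresponding classes.

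\begin{reg}
Model (\ref{model}) holds, $A\in[0,1]$, $|\beta_0|\le B$, and $\E I(X)\ge\iota$ for a constant $\iota>0$ that need not be known.
\end{reg}

The last condition is equivalent to $\seff=O(1)$. When both working models are correct, it follows from the regularity assumption of LZZ. Under misspecification it replaces their condition on the limiting Jacobian.

We measure errors by the truncated quantities $\|u\|_k=[\E\min\{1,|u(X)|\}^k]^{1/k}$, and write $|\cdot|_k$ for vector norms. Put
\[
\Lambda(f)=\ell(f)+\log n,\qquad L_r(f)=\Lambda(f)+n\|f-r_0\|_2^2,\qquad L_r=\min_{f\in\R}L_r(f).
\]
Define $L_m(f)$ and $L_m$ in the same way from $(m_0,\M)$, and $L_\psi$ from $(\psi,\Psi)$ for any weight $\psi$. With $\phi_\theta=\sum_{\phi\in\Phi}\theta_\phi\phi$ and $\varepsilon=r_0-f-\phi_\theta$, let
\[
R_r=\inf_{f\in\R,\ |\theta|_1\le1}\Big[L_r(f)+\sum_\phi|\theta_\phi|\sqrt{n\{\Lambda(f)+\ell(\phi)\}}+\min\big\{n\|\varepsilon\|_1,\sqrt{nL_m}\,\|\varepsilon\|_2\big\}\Big].
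\]
Define $R_m$ by exchanging the roles of $r$ and $m$, and put $R_n=\min(R_r,R_m)$. The simplest case is $\theta=0$, which gives
\begin{equation}\label{simple}
R_r\le\min_{f\in\R}\{\Lambda(f)+2n\|f-r_0\|_1\},
\end{equation}
whatever $m_0$ is. The symmetric bound holds for $R_m$.

\begin{theorem}\label{thm:main}
Under Assumption REG the following hold.
\begin{enumerate}
\item[(a)] $\hat\beta-\beta_0=O_\P(n^{-1/2}+R_n/n)$. With probability tending to one, $\sqrt n\,\se$ lies between two positive constants that depend only on $B$ and $\iota$.
\item[(b)] If $R_n=o(\sqrt n)$, then $(\hat\beta-\beta_0)/\se\Rightarrow{\rm N}(0,1)$.
\item[(c)] Suppose also that $L_r+L_m+L_\psi=o(n)$ for a weight $\psi$ with values in $[e^{-B},e^B]$. Then $\sqrt n\,\se\le\sigma(\psi)+o_\P(1)$. If $\psi=\popt$, then $\sqrt n\,\se=\sdr+o_\P(1)$ and
\[
\sqrt n(\hat\beta-\beta_0)=\frac{\sdr^2}{\sqrt n}\sum_{i=1}^n\popt(X_i)S_i^*+o_\P(1).
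\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, and its corollaries in Appendix~\ref{app:cor}.

\subsection{High dimensional setting}

Let $p\ge n$, let $g$ be a known Lipschitz link, and fix $C_0>0$. The only restriction on the design is the scaling condition $\max_j\E|X_j|\le p^{C_0}$. For $s\ge1$, call $r_0$ \emph{$s$-sparse} if $r_0=x\tr\gamma$ with $|\gamma|_0\le s$ and $|\gamma|_\infty\le p^{C_0}$. Call $m_0$ $s$-sparse if $m_0=g(x\tr\alpha)$ with the same restrictions on $\alpha$.

\begin{cor}\label{cor:hd}
There are libraries depending only on $(n,p,g,B,C_0)$ for which the following holds under Assumption REG. If either $r_0$ or $m_0$ is $s$-sparse, then
\[
\hat\beta-\beta_0=O_\P(n^{-1/2}+s\log p/n).
\]
If $s=o(\sqrt n/\log p)$, then $(\hat\beta-\beta_0)/\se\Rightarrow{\rm N}(0,1)$. If in addition the other function is $o(n/\log p)$-sparse, then $\sqrt n\,\se\le\sigma(\psimp)+o_\P(1)$.
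\end{cor}

Compared with Theorem 1 of LZZ, the concentration and risk assumptions HD2 and HD4 have disappeared, and the sparsity assumption HD5 concerns only the correct model. When Lasso rates are available for that model, small libraries suffice.

\begin{cor}\label{cor:poly}
Assume REG, $|X|_\infty\le1$, and that $g'$ is bounded and Lipschitz. Let $\tilde\gamma,\tilde\alpha$ be computed from an independent sample. Suppose that one working model is correct, and that the error $\Delta$ of its estimated coefficient satisfies
\[
|\Delta|_1=O_\P(s\sqrt{\log p/n}),\qquad \Delta\tr\E[XX\tr]\Delta=O_\P(s\log p/n),\qquad s=o(\sqrt n/\log p).
\]
Nothing is assumed about the other model or its fit. Then a version of $(\hat\beta,\se)$ that uses polynomially many operations in $(n,p)$, and does not know which model is correct, satisfies $(\hat\beta-\beta_0)/\se\Rightarrow{\rm N}(0,1)$ and $\se=O_\P(n^{-1/2})$.
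\end{cor}

\subsection{Machine learning setting}

\begin{cor}\label{cor:ml}
Assume REG.
\begin{enumerate}
\item[(a)] Let $\mathcal C_r$ and $\mathcal C_m$ be classes of real-valued and $[0,1]$-valued functions, respectively, whose sup-norm $\epsilon$-entropies are $O(\epsilon^{-\vartheta})$ for some $\vartheta\in(0,2)$. There are libraries such that $R_n=O(n^{\vartheta/(2+\vartheta)})=o(\sqrt n)$ whenever $r_0\in\mathcal C_r$ or $m_0\in\mathcal C_m$.
\item[(b)] If $\R=\{\hat r\}$ and $\M=\{\hat m\}$ consist of black-box fits from an independent sample, then $R_n=O(\log n+n\|\hat r-r_0\|_2\|\hat m-m_0\|_2)$.
\end{enumerate}
\end{cor}

The condition $\vartheta<2$ is the usual entropy condition for the rate $o(n^{-1/4})$. Theorem 2 of LZZ needs that rate for both functions, whereas (a) leaves one of them unrestricted. Part (b) shows that the estimator also has the familiar product rate, without uniform consistency of the fits.

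\subsection{Optimality}\label{sec:opt}

In this subsection $g$ is the identity or $\expit$, $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, and $s^*=\sqrt n/\log p\to\infty$. Let $\cP(s_r,s_m)$ be the set of laws satisfying REG and the scaling condition for which $r_0$ is $s_r$-sparse and $m_0$ is $s_m$-sparse. The value $\infty$ means that the function is unrestricted.

A \emph{procedure} is any estimator $\check\beta$ together with a positive standard error $\check s$. It is \emph{valid} on a class if $(\check\beta-\beta_0)/\check s\Rightarrow{\rm N}(0,1)$ along every sequence of laws in the class.

We compare procedures at a reference law $P^\circ$, under which $X=(\tilde X,W)$. The vector $\tilde X\in[-1,1]^{p_0}$ has fixed dimension and first coordinate one. The triple $(Y,A,\tilde X)$ has any fixed law $Q$ that satisfies (\ref{model}) and both working models, with $|\beta_0|<B$ and $\E I>\iota$. The vector $W$ is independent of this triple and uniform on $\{-1,1\}^{p-p_0}$. A procedure has \emph{variance at most $\sigma^2$} if $\sqrt n\,\check s\le\sigma+o_\P(1)$ under $P^\circ$.

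\begin{theorem}\label{thm:dr}
The least variance of a procedure that is valid on $\cP(p_0,\infty)\cup\cP(\infty,p_0)$ is $\sdr^2$. The procedure of Corollary~\ref{cor:hd} attains it for every $Q$.
\end{theorem}

\begin{theorem}\label{thm:phase}
Let $p_0=1$ and $1\le s_r,s_m\le\infty$. Among procedures valid on $\cP(s_r,s_m)$:
\begin{enumerate}
\item[(a)] if $s_r=o(s^*)$, the least variance is $\seff^2$;
\item[(b)] if $s_m=o(s^*)$ and $s_r/s^*\to\infty$, the least variance is $\sdr^2$;
\item[(c)] if $\liminf\min(s_r,s_m)/s^*>0$, none has finite variance.
\end{enumerate}
Moreover, there is $c>0$ such that for $2\le s\le\sqrt{n/\log p}$,
\[
\inf_{\check\beta}\sup_{\cP(s,s)}\P(|\check\beta-\beta_0|\ge cs\log p/n)\ge1/2-o(1).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\begin{remark}
Part (c) shows that the sparsity condition in Corollary~\ref{cor:hd} cannot be weakened. By Remark~\ref{rem:gap}, parts (a) and (b) differ for every continuous exposure with a nonzero effect. The loss in (b) occurs even if the logistic regression is correctly specified, $m_0$ is constant, and $s_r$ is only slightly above $s^*$. We do not determine the least variance on the boundary $s_r\asymp s^*$, $s_m=o(s^*)$.
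\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Positive constants $c,C$ depend only on $B$ and $\iota$, and $n$ is large. Let $\F_i$ be generated by the first $i$ observations, and $\G_i$ by $\F_{i-1}$ and $X_i$. Then $\beta_i,\hat\sigma_i$ are $\F_{i-1}$-measurable and $\pi_i,m_i$ are $\G_i$-measurable. In particular, Proposition~\ref{prop} applies given $\G_i$. Put
\[
\delta_i=\beta_0-\beta_i,\qquad e^r_i=\pi_0(m_i)-\pi_i,\qquad e_i^m=m_0(X_i)-m_i .
\]
We drop the index $i$ within a step. Except in (P), we use tests whose $b$ is the grid point nearest to $\beta_0$, so that $d=\delta+O(1/n)$. The functions $U,V,S,J$ are bounded and Lipschitz in $(b,\pi,m)$ for $|b|\le B+1$. By (\ref{tilt}), $1-\pi_0\ge e^{-B}q$ and $\pi_0\ge e^{-2B}(1-q)$, so
\begin{equation}\label{info}
\pi_0(1-\pi_0)v\ge cI(X).
\end{equation}

\begin{lemma}\label{lem:test}
For each test, with values $Z_i$ and $\Lambda_e=\ell_e+\log n$, every sample satisfies
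\begin{equation}\label{regret}
\sum_iZ_i\le C\Big\{\Lambda_e+\Big(\Lambda_e\sum_iZ_i^2\Big)^{1/2}\Big\}.
\end{equation}
This has two consequences.
\begin{enumerate}
\item[(i)] Suppose that bounded variables $H_i\ge0$ and a number $x\geq0$ satisfy $\E Z_i\ge c\E H_i-Cx$ and $\E Z_i^2\le C(\E H_i+x)$. Then $\E\sum H_i\le C'(\Lambda_e+nx)$.
\item[(ii)] If the test occurs with both signs, then $\E|\sum\E[Z_i\mid\G_i]|\le C\{\Lambda_e+(\Lambda_e\E\sum Z_i^2)^{1/2}\}$. The left side is also at most $C\sqrt{n\Lambda_e}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The weights are positive because $|\eta Z_i|\le1/2$. At step $i$ their sum increases by $G_1U+G_2V$, which is at most $1/n$ by (\ref{vi}). Thus $K_n(e)\le2$. Also $K_0(e)\ge e^{-\ell_e}n^{-C}$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every rate satisfies
\[
\sum Z_i\le C\Lambda_e/\eta+\eta\sum Z_i^2.
\]
Take the largest rate not exceeding $(\Lambda_e/\sum Z_i^2)^{1/2}$. It exists because this number is at least $1/(\bar Z\sqrt n)$. This proves (\ref{regret}).

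For (i), take expectations and use Jensen's and Young's inequalities. For (ii), apply (\ref{regret}) to both signs, and note that the martingale $\sum(Z_i-\E[Z_i\mid\G_i])$ has second moment at most $\E\sum Z_i^2$. The last bound follows if $\Lambda_e\le n$, and is trivial otherwise.
\end{proof}

\begin{lemma}\label{lem:slope}
For each $c_1\in(0,1/2]$ there are constants $N\ge2$ and $c_2>0$ such that
\[
\E[c_1(1-\pi_i)I(X_i)-\chi U\mid\F_{i-1}]\ge c_2 .
\]
\end{lemma}
\begin{proof}
If $\chi>0$, then $\pi>1/2$, $1-\pi<1/N$ and $\chi\le1/N$. Hence $-\chi U\ge\chi(1-Y)/2-e^B/N^2$ in all cases. Since $q\ge I$ and $1-\pi+\chi\ge1/N$, the conditional mean is at least $c_1\iota/N-e^B/N^2$. Take $N$ large.
\end{proof}

\begin{lemma}\label{lem:learn}
$\E\sum\{\delta_i^2+(e_i^r)^2\}\le CL_r$ and $\E\sum\{\delta_i^2+(e_i^m)^2\}\le CL_m$.
\end{lemma}
\begin{proof}
\emph{First bound.} Fix $f\in\R$, and define
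\begin{gather*}
\nu=\expit\{\logit\pi_0+\delta(A-m)\},\qquad D=\logit\nu-\logit\pi,\\
\bar D=\clip(\logit\pi_0-\logit\pi)+\delta(A-m).
\end{gather*}
Because $|\delta(A-m)|\le2B$, the numbers $D$ and $\bar D$ have the same sign, and
\[
\min(1,|D|)\le|\bar D|\le6B\min(1,|D|).
\]
The inequality $\expit'(x+y)\ge e^{-|y|}\expit'(x)$ and the bound $\expit'\le1$ give
\[
e^{-1}\nu(1-\nu)\min(1,|D|)\le|\nu-\pi|\le\min(1,|D|).
\]
These statements remain true for $\pi\in\{0,1\}$. Therefore
\[
(\nu-\pi)\bar D\ge cH,\qquad H:=\nu(1-\nu)\bar D^2+(\nu-\pi)^2 .
\]

Let $\tilde\omega=\E[w\mid A,\G_i]\in[e^{-B},e^B]$. Model (\ref{model}) gives $\E[Yw\mid A,\G_i]=\tilde\omega\nu$, and so
\[
\E[U\mid A,\G_i]=\tilde\omega(\nu-\pi),\qquad \E[U^2\mid A,\G_i]\le C\{\nu(1-\nu)+(\nu-\pi)^2\}.
\]
Test (R1) equals $Z=(\bar D+z)U$, where $z$ does not involve $Y$ and $|z|\le C\{\min(1,|f-r_0|)+1/n\}$. By Young's inequality,
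\[
\E[Z\mid A,\G_i]\ge cH-Cz^2,\qquad \E[Z^2\mid A,\G_i]\le C(H+z^2).
\]
Lemma~\ref{lem:test}(i) yields $\E\sum H_i\le CL_r(f)$.

Next, $q/(1-\mu)\ge e^{-B}$, $\nu(1-\nu)\ge e^{-2B}\pi_0(1-\pi_0)$ and $\E_0\bar D^2\ge\delta^2v$. With (\ref{info}), these give
\[
\E[H\mid\G_i]=\E_0[Hq/(1-\mu)]\ge c\delta^2I(X_i).
\]
As $\delta_i$ is $\F_{i-1}$-measurable, $\E H_i\ge c\iota\E\delta_i^2$. Finally, $|e^r|\le|\nu-\pi|+|\delta|$. Minimizing over $f$ proves the first bound.

\emph{Second bound.} Fix $f\in\M$, and put $Z^0=\{\delta(A-m_0)-\delta^2\chi\}U$. By (\ref{tilt}) and $\E_0(A-m_0)=0$,
\begin{align*}
\E[\delta(A-m_0)U\mid\G_i]&=\omega(1-\pi)\pi_0\,\E_0\big[\delta(A-m_0)\{e^{\delta(A-m)}-e^{\delta(m_0-m)}\}\big]\\
&\ge c_1\delta^2(1-\pi)I(X_i)
\end{align*}
for a constant $c_1\le1/2$. With $N$ from Lemma~\ref{lem:slope}, we get $\E[Z^0\mid\F_{i-1}]\ge c_2\delta^2$. Test (M1) satisfies
\[
|Z-Z^0|\le C(|\delta||f-m_0|+1/n),\qquad |Z|\le C(|\delta|+1/n).
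\]
Lemma~\ref{lem:test}(i), with $H=\delta^2$ and $x=\|f-m_0\|_2^2+1/n$, gives $\E\sum\delta_i^2\le CL_m(f)$.

By (\ref{bias}), test (M2) satisfies
\[
\E[Z\mid\G_i]=(f-m)\{\omega e^m+O(|\delta|)\}\ge c(e^m)^2-C\delta^2-C(f-m_0)^2,
\]
and $Z^2\le C\{(e^m)^2+(f-m_0)^2\}$. Taking expectations in (\ref{regret}) and using the bound on $\E\sum\delta_i^2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:bias}
For each $N$, the sum $\mathcal B=\sum_ia_i\omega_ie_i^re_i^m$ satisfies $\E|\mathcal B|\le CR_n$.
\end{lemma}
\begin{proof}
Put $\bar V=\E[V\mid\G_i]=\omega e^m+O(|\delta|)$. Fix $f\in\R$ and $|\theta|_1\le1$. By Lemma~\ref{lem:learn},
\[
\E\Big|\mathcal B-\sum a_ie_i^r\bar V_i\Big|\le C\E\sum|\delta_ie_i^r|\le CL_r(f).
\]
Let $\varepsilon=r_0-f-\phi_\theta$. Taylor's theorem gives
\[
e^r=(\pi_f-\pi)+\pi_f(1-\pi_f)\phi_\theta+O\{\min(1,|f-r_0|)^2+1/n\}+O\{\min(1,|\varepsilon|)\}.
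\]
The truncations are legitimate because the other terms are bounded. Multiply by $a\bar V$, sum over $i$, and bound the expected absolute value of each of the four sums.

The first sum is that of the conditional means of (R2). Since $\E\sum(\pi_f-\pi_i)^2\le CL_r(f)$ by Lemma~\ref{lem:learn}, Lemma~\ref{lem:test}(ii) bounds it by $CL_r(f)$. By (R3), the second is at most $C\sum_\phi|\theta_\phi|\sqrt{n\{\Lambda(f)+\ell(\phi)\}}$. The third is at most $CL_r(f)$. The fourth is at most $Cn\|\varepsilon\|_1$. It is also at most $C\sqrt{nL_m}\|\varepsilon\|_2$, because $\E\sum\bar V_i^2\le CL_m$. Thus $\E|\mathcal B|\le CR_r$.

For the other bound, put $\bar U=\E[U\mid\G_i]=\omega e^r+O(|\delta|)$ and fix $f\in\M$. Then $\E|\mathcal B-\sum a_ie_i^m\bar U_i|\le CL_m(f)$. Now $e^m=(f-m)+\phi_\theta+\varepsilon$ exactly, where $\varepsilon=m_0-f-\phi_\theta$ is bounded by $3$. Apply (M3) to the first term and (M4) to the second. Treat the third as above, using $\E\sum\bar U_i^2\le CL_r$. This gives $\E|\mathcal B|\le CR_m$.
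\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The scale.} By (\ref{tilt}) and (\ref{info}),
\[
\E[\xi_i^2\mid\G_i]\ge c\{\pi_0(1-\pi)^2+(1-\pi_0)\pi^2\}v\ge c\pi_0(1-\pi_0)v\ge cI(X_i).
\]
Hence $\E[\xi_i^2\mid\F_{i-1}]\ge c$. In the representation
\[
\hat\sigma_{i+1}^2=(1-\rho)^i+\sum_{j\le i}\rho(1-\rho)^{i-j}\xi_j^2,
\]
the coefficients sum to one, and the squared coefficients of the $\xi_j^2$ sum to at most $\rho$. So $\hat\sigma_i\le C$ always. By Azuma's inequality, there is a constant $N$ for which the event $\mathcal E=\{\min_{i\le n+1}\hat\sigma_i\ge1/N\}$ has probability at least $1-ne^{-c\sqrt n}$. Use this $N$ in $t_i$ and $a_i$, so that $Nt_i=1/\hat\sigma_i$ on $\mathcal E$.

For $\varphi(x)=\log x$ or $2\sqrt x$, Taylor's theorem gives, on $\mathcal E$,
\[
O(1)=\varphi(\hat\sigma_{n+1}^2)-\varphi(1)=\rho\sum\varphi'(\hat\sigma_i^2)(\xi_i^2-\hat\sigma_i^2)+O(n\rho^2).
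\]
Therefore
\begin{equation}\label{tele}
\sum\xi_i^2/\hat\sigma_i^2=n+O(\sqrt n),\qquad \sum\xi_i^2/\hat\sigma_i=\sum\hat\sigma_i+O(\sqrt n).
\end{equation}

\emph{The slope.} By (\ref{tilt}), $\E[J_i\mid\G_i]\ge c_1(1-\pi_i)I(X_i)$ for a constant $c_1\le1/2$. With $\chi$ chosen as in Lemma~\ref{lem:slope}, it follows that $\sum(J_i-\chi_iU_i)\ge c_2n-O_\P(\sqrt n)$. Test (J) gives $-\sum\chi_iU_i\le C\sqrt{n\log n}$. Changing $b$ within $[-B-1,B+1]$ changes $J$ by a bounded factor. Thus, with probability tending to one,
\begin{equation}\label{jac}
cn\le-F'(b)\le Cn,\qquad |F''(b)|\le Cn\qquad(|b|\le B+1).
\end{equation}

\emph{Part (a).} By (\ref{bias}), the variables $\zeta_i=Na_i\{S_i(\beta_0)-\omega_ie_i^re_i^m\}$ are bounded martingale differences. On $\mathcal E$,
\begin{equation}\label{expand}
F(\beta_0)=\sum\zeta_i+N\mathcal B=\sum\zeta_i+O_\P(R_n),
\end{equation}
by Lemma~\ref{lem:bias}. Since $|F(\hat\beta)-F(\beta_0)|\le2|F(\beta_0)|$, part (a) follows from (\ref{jac}).

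\emph{Part (b).} On $\mathcal E$ we have $\zeta_i=\xi_i/\hat\sigma_i+O(|\delta_i|+|e_i^re_i^m|)$. By Lemma~\ref{lem:learn}, the expected sum of these errors is at most $C\sqrt{n\min(L_r,L_m)}\le C\sqrt{nR_n}$. So (\ref{tele}) gives $n^{-1}\sum\zeta_i^2\to1$ in probability. For a uniformly bounded martingale difference array, this implies $n^{-1/2}\sum\zeta_i\Rightarrow{\rm N}(0,1)$ \citep[Theorem 3.2]{hall}. By (\ref{jac}) and (\ref{expand}), $F(\hat\beta)=0$ with probability tending to one. A Taylor expansion then gives
\begin{equation}\label{pivot}
(\hat\beta-\beta_0)/\se=n^{-1/2}\sum\zeta_i+o_\P(1).
\end{equation}

\emph{Part (c).} Since $|\pi_i-\pi^*|\le|e_i^r|+B|e_i^m|$, Lemma~\ref{lem:learn} gives
\begin{equation}\label{cons}
\E\sum(|\delta_i|+|S_i-S_i^*|+|J_i-J_i^*|)=o(n).
\end{equation}
Let $c_\psi=\E[\psi J^*]/\E[\psi^2S^{*2}]$. Because $\E[J^*\mid X]=\popt\E[S^{*2}\mid X]$, we have $c_\psi\in[e^{-2B},e^{2B}]$ and $\sigma(\psi)\asymp1$. Choose $f\in\Psi$ and a grid point $b$ with $\Lambda(f)=o(n)$ and $\|e^{2b}f-c_\psi\psi\|_2\to0$.

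The function $Q_i(x)=2xJ_i-x^2S_i^2$ is concave, so $Q_i(x)-Q_i(\psi_i)\le2(x-\psi_i)(J_i-\psi_iS_i^2)$. Test (P) and (\ref{cons}) now give
\begin{align*}
\sum t_iQ_i(\psi_i)&\ge\sum t_i\{2c_\psi\psi J_i^*-c_\psi^2\psi^2S_i^{*2}\}-o_\P(n)\\
&=\sigma^{-2}(\psi)\sum t_i-o_\P(n).
\end{align*}
The last step holds because the term in braces is bounded, independent of $\F_{i-1}$, and has mean $\sigma^{-2}(\psi)$. Multiply by $N$ and use the second identity in (\ref{tele}):
\[
2\sum\frac{\psi_iJ_i}{\hat\sigma_i}\ge\sum\Big\{\hat\sigma_i+\frac{1}{\sigma^2(\psi)\hat\sigma_i}\Big\}-o_\P(n)\ge\frac{2n}{\sigma(\psi)}-o_\P(n).
\]
The left side is $2|F'(\hat\beta)|+o_\P(n)$, since $\sum|\beta_i-\hat\beta|=o_\P(n)$. This proves the bound on $\se$.

If $\psi=\popt$, put $\zeta_i^*=\sdr\popt(X_i)S_i^*$, which has mean zero and variance one. By Lemma~\ref{lem:learn} and the definition of $\popt$,
\[
\sum\zeta_i\zeta_i^*=\sdr\sum Na_iJ_i^*+o_\P(n)=\sdr|F'(\hat\beta)|+o_\P(n).
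\]
Hence
\[
0\le\sum(\zeta_i-\zeta_i^*)^2=2n-2\sdr|F'(\hat\beta)|+o_\P(n)\le o_\P(n).
\]
It follows that $\sqrt n\,\se=\sdr+o_\P(1)$. By bounded convergence, the martingale $\sum(\zeta_i-\zeta_i^*)$ has second moment $o(n)$. Substituting in (\ref{pivot}) gives the expansion.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:hd}]
Consider all vectors $\gamma$ with entries in $p^{-C_0-2}\mathbb Z\cap[-p^{C_0},p^{C_0}]$. Let $\R$ consist of the functions $x\tr\gamma$, and $\M$ of the functions $g(x\tr\gamma)$ truncated to $[0,1]$. The lengths $C(1+|\gamma|_0)\log p$ are admissible for a large constant $C$. Take $\Phi=\{0\}$.

Rounding an $s$-sparse vector towards zero changes its linear predictor by at most $s/p^2\le1/n$ in mean absolute value. By (\ref{simple}), $L_r\le R_r=O(s\log p)$ if $r_0$ is $s$-sparse. The same holds for $m_0$.

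Let $\Psi$ have two parts. The first consists of the versions of $\psimp$ in which $(\beta_0,r_0,m_0)$ is replaced by $(b,f,f')$, with $b$ on the grid, $f\in\R$ and $f'\in\M$. Their lengths are $\ell(f)+\ell(f')+\log(4n+2)$. As $\psimp$ is bounded and Lipschitz in these three arguments, $L_{\psimp}\le C(L_r+L_m)$. Theorem~\ref{thm:main} now gives all the claims.

The second part is used in Appendix~\ref{app:lower}. Enumerate the polynomials with rational coefficients so that the $j$th involves only $x_1,\dots,x_j$. Include the first $n$, truncated to $[e^{-B},e^B]$, each with length $\log(2n)$. Then under $P^\circ$, every fixed weight $\psi(\tilde X)$ has $L_\psi=o(n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Take $\R=\{x\tr\tilde\gamma\}$ and $\Psi=\{1\}$, and let $\M$ consist of $g(x\tr\tilde\alpha)$ truncated to $[-1,2]$. These have length zero. Let $\Phi$ consist of $x_j$ and $g'(x\tr\tilde\alpha)x_j/\sup|g'|$ for $j\le p$, each with length $\log(2p)$.

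If the model for $r_0$ is correct, there is $\theta$ with $|\theta|_1=|\Delta|_1=o_\P(1)$ and $\varepsilon=0$. If the model for $m_0$ is correct, the truncation is inactive with probability tending to one. There is then $\theta$ with $|\theta|_1\le C|\Delta|_1$ and $|\varepsilon|\le C(x\tr\Delta)^2$. In both cases $R_n=O_\P(s\log p)$. Apply Theorem~\ref{thm:main} conditionally on the pilot sample, along subsequences on which $R_n/\sqrt n\to0$ almost surely.

There are $O(pn^2\log n)$ copies of tests. The functions $G_1,G_2$ are bounded and Lipschitz, with constants $O(1)$, in three quantities: $m$, $\pi$, and the projection of $\logit\pi$ onto $[X_i\tr\tilde\gamma-5B,X_i\tr\tilde\gamma+5B]$. A grid of $O(n^2)$ pairs $(\pi,m)$ approximates all three to within $c/n$. It therefore contains a solution of (\ref{vi}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ml}]
(a) Choose integers with $2^{-k_0}\asymp n^{-1/(2+\vartheta)}$ and $2^{-k_1}\le1/n$. Take minimal $2^{-k}$-nets of both classes for $k_0\le k\le k_1$. Let $\R$ and $\M$ be the nets of level $k_0$, with uniform lengths. Let $\Phi$ contain all functions $2^k(f'-f'')/3$ that are bounded by one, where $f'$ and $f''$ come from levels $k$ and $k-1$ of the same class. They can be given lengths $O(2^{k\vartheta})$.

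Telescope the nearest net points of the nuisance function that lies in its class. This gives $|\theta|_1\le3\cdot2^{-k_0}$ and $|\varepsilon|\le1/n$, so
\[
R_n\le C\Big\{2^{k_0\vartheta}+n4^{-k_0}+\sqrt n\sum_{k>k_0}2^{-k(1-\vartheta/2)}\Big\}=O(n^{\vartheta/(2+\vartheta)}).
\]

(b) Let $x\le y$ be the two errors, and use length zero. Taking $\theta=0$ on the side with the smaller error gives $R_n\le\log n+nx^2+x\{n(\log n+ny^2)\}^{1/2}\le C(\log n+nxy)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:dr} and \ref{thm:phase}}\label{app:lower}

Constants may now depend on $Q$ and $\epsilon$. In the lower bounds, $\beta_0,m_0,v,\mu,\kappa,h$ and $\E_0$ refer to $Q$. For a law $Q'$ of $(Y,A,\tilde X)$, let $\bar Q'$ be its product with the uniform law of $W$.

\subsection{An undetectable sparse confounder}

Let $k(A,\tilde X)$ be bounded, with $\E_0k=0$. For a set $\cS$ of $s$ coordinates, put $T=\sum_{j\in\cS}W_j$. Let $\lambda>0$, and let $u(T)$ have mean zero and increments $u(x+2)-u(x)\in[c\lambda,C\lambda]$. Here expectations over $T$ refer to uniform $W$. Define
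\[
\tau=\frac{\E[e^{\lambda T}u(T)]}{\E e^{\lambda T}},\qquad
\Gamma_\cS=\{1+ku(T)\}\left\{\frac{e^{\lambda T}}{(1+\tau k)\E e^{\lambda T}}\right\}^Y,\qquad dP_\cS=\Gamma_\cS\,d\bar Q'.
\]

\begin{lemma}\label{lem:mix}
Suppose that $dQ'/dQ\to1$ uniformly, and that $Q'$ and $Q$ give the same law to $A$ given $(\tilde X,Y=0)$. Let $s\le\sqrt n$, $s\lambda\le c_0$ and $n\lambda^2\le c_0\log p$, for a small constant $c_0$. Then, for large $n$, the following hold.
\begin{enumerate}
\item[(i)] $P_\cS$ is a probability law with $\E I\ge\iota$, and $\tau\asymp s\lambda^2$.
\item[(ii)] The log odds under $P_\cS$ equal those under $Q'$ plus $\lambda T-\log(1+\tau k)-\log\E e^{\lambda T}$. The conditional mean of $A$ given $(X,Y=0)$ is $m_0+u(T)\E_0[kA]$.
\item[(iii)] The total variation distance between $(\bar Q')^n$ and the average of $P_\cS^n$ over $\cS$ tends to zero.
\end{enumerate}
\end{lemma}
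\begin{proof}
We have $\Gamma_\cS=1+O(s\lambda)$, and its mean over $W$ is one. So $P_\cS$ is a law, and $\E I$ differs from its value under $Q$ by a factor $1+O(s\lambda)+o(1)$. With $T'$ an independent copy of $T$,
\[
2\E[e^{\lambda T}u(T)]=\E[(e^{\lambda T}-e^{\lambda T'})\{u(T)-u(T')\}]\asymp s\lambda^2.
\]
This proves (i). Part (ii) follows from the form of $\Gamma_\cS$ and $\E_0k=0$.

For (iii), fix $(Y,A,\tilde X)$. Given the coordinates in $\cS\cap\cS'$, the variables $\Gamma_\cS$ and $\Gamma_{\cS'}$ are independent and have the same conditional mean. Flipping one coordinate changes that mean by $O(\lambda)$. The Efron--Stein inequality therefore gives $\E\Gamma_\cS\Gamma_{\cS'}\le1+C\lambda^2|\cS\cap\cS'|$.

For independent uniform sets, $|\cS\cap\cS'|$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial law \citep[Theorem 4]{hoeffding}. So the chi-squared divergence of the mixture from $(\bar Q')^n$ is at most
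\[
\E e^{Cn\lambda^2|\cS\cap\cS'|}-1\le\exp\{s^2p^{Cc_0}/(p-p_0)\}-1.
\]
This tends to zero for small $c_0$, because $s^2\le n\le p^{1/(1+\epsilon)}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:dr} and \ref{thm:phase}(b)}

The procedure of Corollary~\ref{cor:hd} is valid on the classes in question. Under $P^\circ$ it has $L_r+L_m+L_{\popt}=o(n)$, so Theorem~\ref{thm:main}(c) gives variance $\sdr^2$.

Conversely, take a valid procedure with variance at most $\sigma^2$, where $\sigma>0$. Put $\mathsf N_n=(\check\beta-\beta_0)/\check s$. Let $u_1=\mu\kappa-\E[\mu\kappa]$ and $u_2=Y\kappa-\E[Y\kappa]$. Along a subsequence, under $P^\circ$,
\[
\Big(\mathsf N_n,\ n^{-1/2}\sum_iu_{1i},\ n^{-1/2}\sum_iu_{2i}\Big)\Rightarrow(\mathsf N,\Delta_1,\Delta_2).
\]
Here $\mathsf N$ is standard normal and $(\Delta_1,\Delta_2)$ is centred Gaussian. Since $u_2-u_1=\kappa(Y-\mu)$, the variance of $\Delta_2-\Delta_1$ is $\sdr^{-2}$.

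Fix $t>0$ and put $\tau=t/\sqrt n$. If $dQ'/dQ=1+\tau u_j+O(\tau^2)$ uniformly, then $(\bar Q')^n$ is contiguous to $(P^\circ)^n$. By Le Cam's third lemma \citep[Theorem 6.6]{vdv}, the limit law of $\mathsf N_n$ under $\bar Q'$ then has mean
\[
M_j(t)=\E[\mathsf N\exp\{t\Delta_j-t^2\E\Delta_j^2/2\}].
\]
Note that $M_j(t)/t\to\E[\mathsf N\Delta_j]$ as $t\downarrow0$.

\emph{First path.} Take $dQ'=(1+\tau u_1)dQ$. This changes only the law of $(A,\tilde X)$, so $\beta_0$ and $r_0$ are unchanged, and $\bar Q'\in\cP(p_0,\infty)$ for large $n$. Validity gives $M_1(t)=0$. Hence $\E[\mathsf N\Delta_1]=0$.

\emph{Second path.} The definition of $\popt$ gives $\E_0[\kappa(A-m_0)]=v$. So $k=\kappa-\E_0\kappa-(A-m_0)$ satisfies $\E_0k=\E_0[kA]=0$. Take
\[
dQ'\propto\big\{(1+\tau k)e^{\tau(A-m_0+\E_0\kappa)}\big\}^Y\,dQ,
\]
for which $dQ'/dQ=1+\tau u_2+O(\tau^2)$. This law need not satisfy (\ref{model}), but we show that it cannot be distinguished from a mixture of laws that do.

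Choose $s$ with $s^*\ll s\ll\sqrt n$. Put $u(T)=\lambda T$, where $s\lambda\tanh\lambda=\tau$; this agrees with the definition of $\tau$ before Lemma~\ref{lem:mix}. Then $s\lambda\to0$ and $n\lambda^2=o(\log p)$, so the lemma applies. Under $P_\cS$ the mean of $A$ given $(X,Y=0)$ is still $m_0$, and the log odds are
\[
(\beta_0+\tau)A+r_0+\tau(\E_0\kappa-m_0)+\lambda T-s\log\cosh\lambda .
\]
Thus $P_\cS\in\cP(\infty,p_0)$, with parameter $\beta_0+\tau$.

Validity holds uniformly in $\cS$. By Lemma~\ref{lem:mix}(iii), $\mathsf N_n-t/(\sqrt n\,\check s)\Rightarrow{\rm N}(0,1)$ under $\bar Q'$. By contiguity, $\sqrt n\,\check s\le\sigma+o_\P(1)$ under $\bar Q'$. The limit law of $\mathsf N_n$ therefore stochastically dominates ${\rm N}(t/\sigma,1)$. So $M_2(t)\ge t/\sigma$, and $\E[\mathsf N\Delta_2]\ge1/\sigma$.

The two paths and the Cauchy--Schwarz inequality give
\[
1/\sigma\le\E[\mathsf N(\Delta_2-\Delta_1)]\le1/\sdr .
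\]
This proves Theorem~\ref{thm:dr}. If $p_0=1$, the first path lies in $\cP(1,1)$ and $P_\cS\in\cP(s+1,1)$. When $s_r/s^*\to\infty$ we can choose $s+1\le s_r$, which proves Theorem~\ref{thm:phase}(b). \qed

\subsection{Proof of Theorem \ref{thm:phase}(c) and the rate bound}

Here $m_0\in(0,1)$ and $v>0$ are constants. Let $1\le s\le\sqrt{n/\log p}$ and $\lambda=c_0\sqrt{\log p/n}$. Put
\[
k=(A-m_0)/v,\qquad u(T)=g(\alpha_1+\lambda T)-m_0,\qquad dQ'\propto\{(1+\tau k)e^{-\tau k}\}^YdQ .
\]
By the intermediate value theorem, we can choose $\alpha_1$ within $s\lambda$ of $g^{-1}(m_0)$ so that $\E u(T)=0$. Lemma~\ref{lem:mix} shows that $P_\cS\in\cP(s+1,s+1)$, with parameter
\[
\beta_1=\beta_0-\tau/v,\qquad \tau\asymp s\log p/n .
\]
Also $dQ'/dQ=1+O(\tau^2)$ and $n\tau^4=O\{(\log p)^2/n\}\to0$. Hence the total variation distance between $(P^\circ)^n$ and the average of $P_\cS^n$ tends to zero. No test can distinguish them, which gives the rate bound after replacing $s$ by $s-1$.

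For (c), choose $s\asymp s^*$ with $s+1\le\min(s_r,s_m)$, so that $\beta_0-\beta_1\ge c/\sqrt n$. For a valid procedure, $\P(\check\beta\le\beta_1)\to1/2$ under the mixture, and hence under $P^\circ$. If its variance were at most $\sigma^2<\infty$, validity at $P^\circ$ would bound the same limit by $\P\{{\rm N}(0,1)\le-c/(\sigma+1)\}<1/2$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:phase}(a)}

For the lower bound, keep the law of $A$ fixed and add $t(A-h)/\sqrt n$ to the log odds. This path lies in $\cP(1,1)$ and shifts $\beta_0$ by $t/\sqrt n$. Its score $(A-h)(Y-\mu)$ has variance $\seff^{-2}$. The argument for the second path above, now without a mixture, gives $1/\sigma\le1/\seff$.

For the upper bound, use the libraries of Corollary~\ref{cor:hd}, but multiply each of $U,V,S,J$ at step $i$ by
\[
\varpi=\{\pi+(1-\pi)e^{-\beta_i(A-m)}\}^{-1}\in[e^{-B},e^B].
\]
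In $F(b)$, this factor is kept at its realized value. Since $0<\varpi w\le e^B$ at $b=\beta_i$, Steps 1--3 and Lemma~\ref{lem:test} are unchanged. Given $(A,\G_i)$, the factor is a constant in $[e^{-B},e^B]$. So Lemma~\ref{lem:slope}, the first bound of Lemma~\ref{lem:learn}, (\ref{tele}) and (\ref{jac}) change only in their constants.

By (\ref{tilt}), the identities (\ref{bias}) hold with $\omega$ replaced by $\omega\E_0\varpi$, and $m_0$ replaced by $m'=\E_0[\varpi A]/\E_0\varpi$. Put $e^m=m'-m$. The first half of the proof of Lemma~\ref{lem:bias}, with $\theta=0$ and the bound $n\|\varepsilon\|_1$, uses no other property of $m_0$. It gives $\E|\mathcal B|=O(s_r\log p)$. The proof of Theorem~\ref{thm:main}(b) then shows that the modified procedure is valid on $\cP(s_r,\infty)$.

It remains to compute the variance under $P^\circ$. At $\beta_i=\beta_0$ and $\pi=\pi_0(m)$ we have $\varpi=\mu/\pi_0$, and so $m'=h$. In general, $m'=h+O(|\delta|+|e^r|)$. Since $h$ is a constant in $(0,1)$, some $f\in\M$ of length $O(\log p)$ is within $O(1/n)$ of it. For this $f$, test (M2) satisfies
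\[
\E[Z\mid\G_i]\ge c(h-m)^2-C\{\delta^2+(e^r)^2+n^{-2}\},\qquad Z^2\le C\{(h-m)^2+n^{-2}\}.
\]
By (\ref{regret}) and the first bound of Lemma~\ref{lem:learn}, $\E\sum(h-m_i)^2=O(\log p)$. Therefore (\ref{cons}) holds for the modified quantities, with limits
\[
S^*=(A-h)(Y-\mu),\qquad J^*=Y(1-\mu)(A-h)^2 .
\]
Both $\E S^{*2}$ and $\E J^*$ equal $\seff^{-2}$. The proof of Theorem~\ref{thm:main}(c), with $\psi=c_\psi=1$, now gives $\sqrt n\,\se\le\seff+o_\P(1)$. \qed

\end{document}
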